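\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\done}{\hfill$\square$}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Unused Capacity as a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a neural network embeds more features than it has dimensions, the features interfere, and each receives only a fraction of a dimension, called its \emph{capacity}.
Scherlis, Sachan, Jermyn, Benton and Shlegeris proved that the capacities add up to at most the embedding dimension, with equality exactly for block-semiorthogonal embeddings.
We give a simpler proof of this theorem.
Adding two elementary expansions writes the unused capacity as a sum of squares.
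The bound is then immediate, and the vanishing of the squares says that the features fall into orthogonal blocks and that each block is semiorthogonal up to scale.
The argument needs no projections, matrix inverses, eigenvectors or Cauchy--Schwarz inequality.
We also include a short proof, along classical lines, that every allocation of the full capacity occurs.
\end{abstract}

\section{Introduction}

A linear layer with $D$ outputs can give orthogonal directions to at most $D$ input features.
Any further features have to overlap, a situation that Elhage et al.~\cite{elhage} studied in toy models under the name of superposition.
They measured the share of a dimension held by each feature, and saw that trained embeddings often split into small, mutually orthogonal groups of vectors.

Our starting point is the work of Scherlis et al.~\cite{scherlis}, who call this share the \emph{capacity} $C_i$ of feature $i$.
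They proved that $\sum_i C_i\le D$, and that the matrices attaining the bound are, up to a change of orthonormal basis and a relabeling of the features, the block-diagonal matrices whose blocks are multiples of semiorthogonal matrices.
This classification is the theorem we reprove.
Their argument splits the embedding into indecomposable pieces and compares the columns of each Gram matrix with projections of coordinate vectors.
It then shows that the resulting constants of proportionality agree, and builds an isometry to return to the embedding space.

The shortest earlier route we know is that of Ivanov et al.~\cite{ivanov}.
Writing $w_i$ for the columns of the embedding matrix $W$, they apply the Cauchy--Schwarz inequality with the square roots of $F=WW^T$ and its pseudoinverse $F^+$ to get $C_i\le w_i^TF^+w_i$.
These upper bounds sum to $\rank W$.
An analysis of the equality case shows that each $w_i$ lies in an eigenspace of $F$, and the blocks are obtained from the eigenspaces.
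The inequality alone is much older: it is the rank bound $\sum_i \bigl(|a_{ii}|^2/\sum_j|a_{ij}|^2\bigr)\le\rank A$ of Fan and Hoffman~\cite{fanhoffman}, applied to $A=W^TW$.

Both proofs of the classification first bound each capacity by an auxiliary quantity and then work out when that bound is tight.
We instead compute the total shortfall exactly (Section~\ref{sec:capacity}).
With $t_i=C_i/\|w_i\|^2$,
\[
D-\sum_i C_i=\Bigl\|I-\sum_i t_iw_iw_i^T\Bigr\|^2+\sum_{i<j}(t_i-t_j)^2(w_i\cdot w_j)^2 .
\]
This is checked by expanding the two terms on the right, whose cross terms cancel.

The geometry can be read off from this formula (Section~\ref{sec:matrices}).
If no capacity is unused, the second term says that features with different $t_i$ are orthogonal, which produces the blocks.
The first term says that each block is semiorthogonal up to scale.
The only inequality in the proof is that a square is nonnegative.

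Each of the two expansions has a precedent.
Comparing a sum of rank-one matrices with the identity is a standard approach to the Welch bound and the frame potential~\cite{welch,benedetto}, and Balla~\cite{balla} refines that bound by optimizing the coefficients of the sum.
Weighting by reciprocal row sums and symmetrizing is the device in a known derivation of the Caro--Wei bound for independent sets from the Motzkin--Straus theorem~\cite{motzkin}.
Our contribution is to combine the two, with the weights $t_i$, into an exact formula that contains the classification.

Finally, \cite{scherlis} also show that any admissible list of capacities with sum $D$ comes from a semiorthogonal matrix.
This companion result is equivalent to a special case of Horn's theorem~\cite{horn}, known as the finite carpenter's theorem~\cite{kadison}.
We prove it too, by the classical method of plane rotations, and claim no novelty for that part.
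None of the cited results is used in our proofs.

\section{Capacity and Interference}\label{sec:capacity}

\subsection{Definitions}

Let $D,N\ge1$, and let $W$ be any real $D\times N$ matrix.
Its columns $w_1,\dots,w_N\in\R^D$ are the embedding vectors of the features, and we write $g_{ij}=w_i\cdot w_j$.
For a matrix $A$ we use the Frobenius norm, so $\|A\|^2$ is the sum of the squares of the entries.

If $w_i\neq0$, the \emph{capacity} $C_i$ and the \emph{weight} $t_i$ of feature $i$ are the positive numbers
\[
C_i=\frac{g_{ii}^2}{\sum_j g_{ij}^2},\qquad t_i=\frac{g_{ii}}{\sum_j g_{ij}^2}.
\]
If $w_i=0$ we take both to be zero.
One can think of $t_i$ as the capacity that a feature gets per unit of squared length.
For every $i$, the definitions give two expressions for the capacity:
\begin{equation}\label{eq:two}
C_i=t_i\,g_{ii}=t_i^2\sum_j g_{ij}^2 .
\end{equation}
The total capacity is $C=\sum_iC_i$.
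As in~\cite{scherlis}, $W$ is called \emph{efficient} if $C=D$.

\subsection{Unused capacity}

Let
\[
M=\sum_i t_i\,w_iw_i^T ,
\]
a symmetric $D\times D$ matrix.

\begin{lemma}\label{lem:identity}
For every $W$,
\begin{equation}\label{eq:identity}
D-C=\|I-M\|^2+\sum_{i<j}(t_i-t_j)^2g_{ij}^2 .
\end{equation}
In particular, $C\le D$.
\end{lemma}
The two-line calculation is in Appendix~\ref{app:identity}.

Capacities depend only on inner products, so we may replace $\R^D$ by the span of the embedding vectors.
The lemma therefore also gives $C\le\rank W$.

\section{Geometry of efficient embeddings}\label{sec:matrices}

We first check that the matrices described in~\cite{scherlis} are efficient, and then use Lemma~\ref{lem:identity} to see that there are no others.

\subsection{Semiorthogonal (one block)}

A $D\times N$ matrix $R$ is \emph{semiorthogonal} if $RR^T=I$.
In other language, its columns $r_i$ form a Parseval tight frame.
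For such a matrix $\sum_j(r_i\cdot r_j)^2=r_i^TRR^Tr_i=\|r_i\|^2$, and hence
\begin{equation}\label{eq:semi}
C_i=\|r_i\|^2,\qquad C=\Tr(RR^T)=D .
\end{equation}
So $R$ is efficient.
These matrices already allow the capacity to be divided in every possible way.

\begin{thm}[{\cite[Theorem 1]{scherlis}}]\label{thm:allocation}
If $c_1,\dots,c_N\in[0,1]$ have sum $D$, there is a semiorthogonal $D\times N$ matrix with $C_i=c_i$ for all $i$.
\end{thm}
We prove this at the end of Appendix~\ref{app:proofs}.

\subsection{Mixed (several blocks)}\label{sec:mixed}

Call $W$ \emph{block-semiorthogonal} if
\begin{equation}\label{eq:form}
W=QBP,\qquad B=\diag\bigl(\sqrt{\gamma_1}\,R_1,\dots,\sqrt{\gamma_m}\,R_m\bigr),
\end{equation}
where $Q$ is a $D\times D$ orthogonal matrix, $P$ is an $N\times N$ permutation matrix, each $\gamma_k$ is positive, and each $R_k$ is a semiorthogonal $D_k\times N_k$ matrix.
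A block may have zero columns, which correspond to ignored features.

Such a matrix is efficient.
Indeed, $Q$ preserves inner products and $P$ only relabels the features.
Columns in different blocks are orthogonal, so each capacity can be computed inside its own block, where the factor $\sqrt{\gamma_k}$ cancels.
By~\eqref{eq:semi}, block $k$ contributes $D_k$, and so $C=\sum_kD_k=D$.

\subsection{General}

In the other direction, Lemma~\ref{lem:identity} says that $W$ is efficient exactly when
\begin{equation}\label{eq:conditions}
M=I\qquad\text{and}\qquad w_i\cdot w_j=0\ \text{ whenever }t_i\ne t_j .
\end{equation}
Written in suitable coordinates, these two conditions are~\eqref{eq:form}, with one block for each positive value $1/\gamma_k$ of the weights.
This gives the main theorem.

\begin{thm}[{\cite[Theorem 2]{scherlis}}]\label{thm:main}
Every real $D\times N$ matrix satisfies $\sum_iC_i\le D$.
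Equality holds if and only if the matrix is block-semiorthogonal.
\end{thm}
The choice of coordinates is spelled out in Appendix~\ref{app:proofs}.

The reformulations in~\cite{scherlis,ivanov} follow from the theorem.
If $W$ has the form~\eqref{eq:form}, then $WW^T=Q\diag(\gamma_kI_{D_k})Q^T$.
So $W$ has rank $D$ and each $w_i$ lies in an eigenspace of $WW^T$, which is the spectral localization of~\cite{ivanov}.
In a compact singular value decomposition $W=USR$, this says that each column of $R$ is supported on rows that share a singular value.
Conversely, if $W$ has rank $D$ and $R$ has this property, sorting the rows and columns of $SR$ by singular value puts $W$ in the form~\eqref{eq:form}.

\subsection{Nearly efficient matrices}

Trained toy models are observed to be only approximately efficient~\cite{ivanov}, and the identity applies to that case as well.
Put $\delta=D-C$, and rescale the embedding vectors to $u_i=\sqrt{t_i}\,w_i$, so that $\|u_i\|^2=C_i$.
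Then for every $\rho>1$,
\[
\Bigl\|I-\sum_iu_iu_i^T\Bigr\|^2\le\delta,
\qquad
\sum_{(i,j):\ t_i\ge\rho t_j>0}(u_i\cdot u_j)^2\le\frac{\rho}{(\rho-1)^2}\,\delta .
\]
The first bound is the first term of~\eqref{eq:identity}.
For the second, set $x=t_i/t_j$ and note that $(t_i-t_j)^2g_{ij}^2=\frac{(x-1)^2}{x}(u_i\cdot u_j)^2$, where $(x-1)^2/x$ increases for $x\ge1$.
Thus when little capacity is unused, the rescaled matrix is nearly semiorthogonal, and rescaled features with well-separated weights hardly interfere.
The constants do not depend on $N$, $D$ or the conditioning of $W$.

\section{Conclusions}

An embedding can waste capacity in two ways.
Its weighted vectors can cover the embedding space unevenly, or features with different weights can overlap.
Equation~\eqref{eq:identity} measures each effect by a sum of squares and shows that together they account for all of the unused capacity.
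The capacity bound, the classification of efficient matrices and the estimates for nearly efficient matrices all come from this one equation.
It also identifies the blocks of an efficient matrix directly: they are found by sorting the nonzero features according to $C_i/\|w_i\|^2$.

\appendix

\section{Proof of the capacity identity}\label{app:identity}

We have $\Tr M=\sum_it_ig_{ii}=C$ by the first expression in~\eqref{eq:two}, and $\|M\|^2=\Tr(M^2)=\sum_{i,j}t_it_jg_{ij}^2$.
The second expression in~\eqref{eq:two} gives $\sum_{i,j}t_i^2g_{ij}^2=C$.
Expanding the squares and using $g_{ij}=g_{ji}$, we get
\begin{align*}
\|I-M\|^2&=D-2C+\sum_{i,j}t_it_jg_{ij}^2,\\
\sum_{i<j}(t_i-t_j)^2g_{ij}^2=\frac12\sum_{i,j}(t_i-t_j)^2g_{ij}^2&=C-\sum_{i,j}t_it_jg_{ij}^2 .
\end{align*}
Adding the two lines proves Lemma~\ref{lem:identity}.\done

\section{Classification and Feasibility Proofs}\label{app:proofs}

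\paragraph{Set-up:}
The bound in Theorem~\ref{thm:main} is part of Lemma~\ref{lem:identity}, and Section~\ref{sec:mixed} showed that block-semiorthogonal matrices attain it.
Now let $W$ be efficient.
Every square in~\eqref{eq:identity} vanishes, so~\eqref{eq:conditions} holds.

\paragraph{Reading off the blocks:}
Let $1/\gamma_1,\dots,1/\gamma_m$ be the distinct positive weights.
There is at least one, since $M=I$.
Put the columns of weight $1/\gamma_k$ in group $k$, and add any zero columns to group $1$.
By~\eqref{eq:conditions} the spans of the groups are mutually orthogonal.
Their sum contains the range of $M=I$, so it is all of $\R^D$.

Choose an orthonormal basis of each span, and let $Q$ have these bases, in order, as its columns.
Choose the permutation matrix $P$ so that $WP^T$ lists the columns of $W$ group by group.
Then $B=Q^TWP^T$ is block-diagonal, say with blocks $B_1,\dots,B_m$, and
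\[
I=Q^TMQ=\diag\bigl(B_1B_1^T/\gamma_1,\dots,B_mB_m^T/\gamma_m\bigr).
\]
So each $R_k=B_k/\sqrt{\gamma_k}$ is semiorthogonal, and $W=QBP$ has the form~\eqref{eq:form}.
This proves Theorem~\ref{thm:main}.\done

\paragraph{Realizing every allocation:}
By~\eqref{eq:semi}, Theorem~\ref{thm:allocation} asks for a semiorthogonal matrix with squared column lengths $c_1,\dots,c_N$.
We move two entries toward $0$ and $1$ and undo the move with a rotation, as in~\cite[Lemma 2.3]{bownik}.
This replaces the separate splitting and complementation steps of~\cite{scherlis}.

We use induction on the number of entries strictly between $0$ and $1$.
If there are none, exactly $D$ entries equal $1$.
Place the standard basis vectors of $\R^D$ in those columns, and zeros elsewhere.

Otherwise there are at least two such entries, because the sum is an integer.
Say $0<c_i\le c_j<1$ with $i\ne j$, and let $\varepsilon=\min(c_i,1-c_j)$.
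Replacing $c_i,c_j$ by $c_i-\varepsilon,\ c_j+\varepsilon$ keeps the sum, keeps all entries in $[0,1]$, and reduces the number of fractional entries.
By induction, some semiorthogonal $R$ realizes the new list.
Replace its columns $r_i,r_j$ by
\[
r_i\cos\theta+r_j\sin\theta,\qquad -r_i\sin\theta+r_j\cos\theta .
\]
This leaves $r_ir_i^T+r_jr_j^T$ unchanged, so it preserves both $RR^T=I$ and the sum $c_i+c_j$ of the two squared lengths.
As $\theta$ runs from $0$ to $\pi/2$, the squared length of column $i$ moves continuously from $c_i-\varepsilon<c_i$ to $c_j+\varepsilon>c_i$.
At some angle it equals $c_i$, and column $j$ then has squared length $c_j$.
This proves Theorem~\ref{thm:allocation}.\done

\begin{thebibliography}{SSJ{\ensuremath{^+}}22}

\bibitem[Bal21]{balla}
I.~Balla.
Equiangular lines via matrix projection.
arXiv:2110.15842, 2021.

\bibitem[BF03]{benedetto}
J.~J. Benedetto and M.~Fickus.
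Finite normalized tight frames.
\emph{Adv. Comput. Math.}, 18:357--385, 2003.

\bibitem[BJ13]{bownik}
M.~Bownik and J.~Jasper.
Constructive proof of the Carpenter's Theorem.
arXiv:1302.6632, 2013.

\bibitem[EHO{\ensuremath{^+}}22]{elhage}
N.~Elhage, T.~Hume, C.~Olsson, et al.
Toy models of superposition.
\emph{Transformer Circuits Thread}, 2022. arXiv:2209.10652.

\bibitem[FH54]{fanhoffman}
K.~Fan and A.~J. Hoffman.
Lower bounds for the rank and location of the eigenvalues of a matrix.
\emph{National Bureau of Standards Applied Mathematics Series}, 39:117--130, 1954.

\bibitem[Hor54]{horn}
A.~Horn.
Doubly stochastic matrices and the diagonal of a rotation matrix.
\emph{Amer. J. Math.}, 76:620--630, 1954.

\bibitem[IOR{\ensuremath{^+}}26]{ivanov}
G.~Ivanov, N.~Oozeer, S.~Raval, T.~Pejovic, S.~Upadhyay, and A.~Abdullah.
Spectral superposition: A theory of feature geometry.
arXiv:2602.02224, 2026.

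\bibitem[Kad02]{kadison}
R.~V. Kadison.
The Pythagorean theorem. I. The finite case.
\emph{Proc. Natl. Acad. Sci. USA}, 99:4178--4184, 2002.

\bibitem[MS65]{motzkin}
T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem[SSJ{\ensuremath{^+}}22]{scherlis}
A.~Scherlis, K.~Sachan, A.~S. Jermyn, J.~Benton, and B.~Shlegeris.
Polysemanticity and capacity in neural networks.
arXiv:2210.01892, 2022.

\bibitem[Wel74]{welch}
L.~R. Welch.
Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.

\end{thebibliography}

\end{document}
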